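# A TRACE-CLASS THRESHOLD FOR THE STABILITY OF GENERAL VARIATIONAL INCLUSIONS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Liu, Ume and Kang showed that, under a contraction condition, the general variational inclusion in a Hilbert space is solvable for every right-hand side $f$. We ask how stably a solution can be chosen when $f$ is perturbed by Gaussian noise with principal standard deviations $s_1\ge s_2\ge\cdots$. The solution may be random. We measure the expected Wasserstein displacement of its law, uniformly for $f$ in a ball. If the space is separable and $\eta=\sum s_i\le1$, a continuation algorithm achieves $O(\eta\log(e/\eta))$. In the infinite-dimensional separable space we construct one inclusion for which no method has a better order, provided $s_1\le\sum_{i\ge2}s_i$. If $\sum s_i=\infty$, the displacement for this inclusion stays bounded away from zero however much the noise is scaled down.

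2020 Mathematics Subject Classification: 49J40, 47J22, 54C65.

Key words and phrases: general variational inclusion, random selection, Wasserstein distance, Gaussian noise, lower bound.

## 1. Introduction

Extending work of Noor [16], Liu, Ume and Kang [12] studied the inclusion $f\in N(x,y,z)+M(gu)$, where $x,y,z$ belong to the values at $u$ of three multivalued mappings. Their Theorem 4.1 produces a solution for each $f$. For single-valued data this solution is unique and Lipschitz in $f$. For multivalued data, Lim's lemma [10] and the sensitivity theory of variational inclusions (see [11]) give Lipschitz dependence of the solution *set*. An algorithm, however, returns a single solution. This raises the question of how stable the returned solution can be.

Compact-valued Lipschitz multifunctions of one real variable have Lipschitz selections, while in several variables monodromy can exclude continuous selections (see Chistyakov [6]). This obstruction is often mild. Parusiński and Rainer [17] found selections of bounded variation for the roots of smooth polynomials, and randomization may remove the obstruction altogether. For example, $re^{i\vartheta}\mapsto\{\pm re^{i\vartheta/2}\}$ has no continuous selection, but the uniform law on its values is Lipschitz in the Wasserstein distance. We therefore allow random solutions and compare only their laws, as is done for graph algorithms by Kumabe and Yoshida [9].

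We show that, for Gaussian noise in an infinite-dimensional separable Hilbert space, the deciding quantity is the trace $\eta=\sum s_i$ of the square root of the covariance. Under the contraction condition of [12], every inclusion has a method whose sensitivity on a ball vanishes with the noise amplitude if and only if $\eta<\infty$. When $\eta\le1$ and $s_1\le\sum_{i\ge2}s_i$, the optimal worst-case order is $\eta\log(e/\eta)$, with constants independent of the noise. The lower bound already holds for an arbitrarily small Lipschitz multivalued perturbation of the identity.

The closest earlier ideas come from metric geometry. Johnson, Lindenstrauss, Preiss and Schechtman [7] represented Banach spaces as Lipschitz quotients of metric trees. A logarithmic loss for approximating grids by random trees appears in [1], and a factor $\sqrt d$ for random partitions of $\mathbb R^d$ appears in [5]. Our example is also built on a tree of paths. Such trees do not embed bi-Lipschitzly in Hilbert space [2], so we record only how much a path turns at each scale. The square summability of these turns is in the spirit of Jones [8]. We obtain it from a chain of Moreau's sweeping processes [13].

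## 2. Preliminaries

Let $H$ be a separable real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $d_H$ the Hausdorff metric. Let $A,B,C:H\to CB(H)$, $g:H\to H$ and $N:H^3\to H$. Let $M:H\to2^H$ be maximal monotone, with resolvent $J_M=(I+\rho M)^{-1}$. The problem of [12] is to find $u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$ with
$$f\in N(x,y,z)+M(gu).\tag{2.1}$$
We write $\Sigma(f)\subset H^4$ for the set of solutions $(u,x,y,z)$, and $S(f)$ for the set of their first components.

DEFINITION 2.1. Problem (2.1) satisfies *condition* (H) if the following hold.

- The mapping $g$ is $\sigma$-strongly monotone and $L_g$-Lipschitz.
- The mapping $N$ is Lipschitz in its three arguments with constants $L_1,L_2,L_3$, and $A,B,C$ are $d_H$-Lipschitz with constants $L_A,L_B,L_C$.
- $\langle N(x,y,z)-N(x',y,z),u-u'\rangle\ge\alpha\|u-u'\|^2$ for $x\in Au$, $x'\in Au'$ and all $y,z$.
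- For some $\rho>0$,
$$2\sqrt{1-2\sigma+L_g^2}+\sqrt{1-2\rho\alpha+\rho^2L_1^2L_A^2}+\rho(L_2L_B+L_3L_C)<1.\tag{2.2}$$

Inequality (2.2) is the contraction condition (4.14) in the proof of [12, Theorem 4.1].

DEFINITION 2.2. A *noise* is a nonzero centered Gaussian vector $G=\sum s_iZ_ie_i$ in $H$. Here the $e_i$ are orthonormal, the $Z_i$ are independent standard normal variables, $s_1\ge s_2\ge\cdots\ge0$ and $\sum s_i^2<\infty$. We put
$$\eta(G)=\sum_{i\ge1}s_i,\qquad \eta_*(G)=\sum_{i\ge2}s_i.$$
We also put $\psi(0)=0$, $\psi(t)=t\log(e/t)$ for $0<t\le1$, and $\psi(t)=1$ for $1\le t\le\infty$.

DEFINITION 2.3. A *method* is a Borel mapping $U(f,\omega)$, with $\omega$ in a standard probability space, such that $U(f,\cdot)\in S(f)$ almost surely for each $f\in H$. Let $\mu_f$ be the law of $U(f,\cdot)$. The *sensitivity* of $U$ on a closed ball $\Omega$ of positive radius is
$$\Delta_\Omega(U,G)=\sup_{f\in\Omega}\mathbb E\,W(\mu_f,\mu_{f+G}),$$
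where $W(\mu,\mu')$ is the infimum of $\mathbb E\|u-u'\|$ over all couplings of $\mu$ and $\mu'$.

A method may depend on the law of $G$, and its computational cost is unrestricted. We use the following known results.

LEMMA 2.1 [10], [14]. *Let $F_1,F_2:H\to CB(H)$ be $d_H$-Lipschitz with constant $q<1$. Their fixed-point sets are nonempty, and the Hausdorff distance between them is at most $(1-q)^{-1}\sup_y d_H(F_1y,F_2y)$.*

LEMMA 2.2 [13]. *Let $w:[0,\tau]\to H$ be $1$-Lipschitz with $w(0)=0$, and let $\ell>0$. There is a unique Lipschitz function $p=\mathcal P_\ell w$ such that $p(0)=0$, $\|w-p\|\le\ell$ and $\dot p=\|\dot p\|(w-p)/\ell$ almost everywhere. It is $1$-Lipschitz.*

LEMMA 2.3 [3]. *There is an absolute constant $c_0$ such that every nonzero polynomial $P$ of degree at most two in a finite-dimensional standard Gaussian vector $Z$ satisfies*
$$\mathbb P\big(|P(Z)|\le\varepsilon\,\mathbb E|P(Z)|\big)\le c_0\sqrt\varepsilon\qquad(\varepsilon>0).$$

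LEMMA 2.4 [18]. *If $H$ is infinite-dimensional, there is a mapping $\Psi:\ell^2\to H$ with $\langle\Psi a,\Psi b\rangle=\frac12e^{-\|a-b\|^2}$. In particular, $\Psi$ is bounded and*
$$\tfrac12\min\{1,\|a-b\|\}\le\|\Psi a-\Psi b\|\le\|a-b\|.$$

## 3. An iterative algorithm

We first record a standard consequence of the contraction argument.

LEMMA 3.1. *Under* (H), *each $\Sigma(f)$ is nonempty and closed, and each $S(f)$ is bounded. There is $L>0$ such that every point of $\Sigma(f')$ lies within $L\|f-f'\|$ of a point of $\Sigma(f)$, for all $f,f'\in H$.*

*Proof.* Call $w=(u,x,y,z)$ admissible if $x\in Au$, $y\in Bu$, $z\in Cu$, and put
$$\Theta_fw=u-gu+J_M(gu+\rho f-\rho N(x,y,z)).$$
By [12, Lemma 3.1], $\Sigma(f)$ consists of the admissible $w$ with $\Theta_fw=u$. Hence it is closed.

Choose $\varepsilon>0$ so that the left side of (2.2), with $L_A,L_B,L_C$ multiplied by $1+\varepsilon$, is a number $\theta<1$. Given an admissible $w$ and $u'\in H$, choose an admissible $w'=(u',x',y',z')$ with $\|x-x'\|\le(1+\varepsilon)L_A\|u-u'\|$, and likewise for $y',z'$. Then
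$$\begin{aligned}\|\Theta_fw-\Theta_fw'\|\le{}&2\|u-u'-(gu-gu')\|+\|u-u'-\rho(N(x,y,z)-N(x',y,z))\|\\&+\rho\|N(x',y,z)-N(x',y',z')\|\le\theta\|u-u'\|.\end{aligned}\tag{3.1}$$
With these choices, the iteration $u_{n+1}=\Theta_fw_n$ converges to a point of $\Sigma(f)$ whose distance from $w_0$ is at most a constant times $\|u_0-\Theta_fw_0\|$. If $w_0\in\Sigma(f')$, the last norm is at most $\rho\|f-f'\|$. This gives $L$.

Finally, apply (3.1) with $w\in\Sigma(f)$ and $u'=0$. We get $(1-\theta)\|u\|\le\|\Theta_fw'\|$, and the right side is bounded because $A0,B0,C0$ are bounded. □

A continuous multifunction with nonempty closed values in a Polish space has a sequence of Borel selections that is dense in each value [4, Chapter III]. Fix such a sequence $\phi_1,\phi_2,\dots$ for $\Sigma$.

ALGORITHM 3.1. Let $G$ be a noise with $\eta=\eta(G)<\infty$. Let $Y_0,Y_1,\dots$ be independent copies of $Y=\sum\sqrt{s_i/\eta}\,Z_ie_i$. Given $f$, put
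$$f_j=f+2^{-j}Y_j,\qquad w_0=\phi_1(f_0).$$
For $j\ge1$, let $w_j$ be the first of $\phi_1(f_j),\phi_2(f_j),\dots$ such that
$$\|w_j-w_{j-1}\|\le2L\|f_j-f_{j-1}\|,\tag{3.2}$$
with $w_j=w_{j-1}$ if $f_j=f_{j-1}$. Return the first component of $\lim w_j$.

REMARK 3.1. Since $\mathbb E\|Y\|^2=1$, the limit exists almost surely and belongs to $\Sigma(f)$. Thus Algorithm 3.1 defines a method, which is unchanged when $G$ is rescaled. It is a Gaussian analogue of hierarchical random partitions [5]. Adapting the covariance of added noise to the expected perturbations is familiar in differential privacy (see [15]).

## 4. Construction of the example

In this section $H$ is infinite-dimensional and $\ell_k=4^{-k}$ for $k\ge0$. Fix a countable dense set $H_0\subset H$ containing $0$. A *route* is a unit-speed polygonal path $\gamma:[0,\tau]\to H$, $\tau\ge0$, which starts at $0$ and has finitely many vertices, all in $H_0$. Its endpoint is $\pi\gamma=\gamma(\tau)$. There are countably many routes.

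The solutions for the right-hand side $f$ will encode routes ending near $f$. To measure turning, we let each route drag a chain with links of lengths $\ell_k$.

LEMMA 4.1. *One can assign to each route $1$-Lipschitz functions $p_k:[0,\tau]\to H$ with $p_k(0)=0$ so that the following hold, where $q_k=p_{k+1}-p_k$ and $v_k=\|\dot p_k\|$.*

(i) *$\|q_k\|\le\ell_k$ and $\|p_k-\gamma\|\le\frac43\ell_k$.*

(ii) *Almost everywhere, $\dot p_k=v_kq_k/\ell_k$ and $v_{k+1}^2=v_k^2+\|\dot q_k\|^2$.*

(iii) *If two routes agree on $[0,t]$, so do their functions $p_k$.*

*Proof.* Put $p_m^m=\gamma$ and $p_k^m=\mathcal P_{\ell_k}p_{k+1}^m$ for $k<m$. By uniqueness in Lemma 2.2, these functions satisfy (iii) and lie in the finite-dimensional span of $\gamma$. A diagonal argument gives one subsequence of $m$ along which $p_k^m$ converges uniformly, for every $k$ and every route. The limits satisfy (i) and (iii).

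The derivatives converge weakly in $L^2$, so $\int\langle\dot p_k,q_k\rangle\ge\ell_k\int v_k$. Together with $\|q_k\|\le\ell_k$, this gives the first identity in (ii). At almost every time with $v_k>0$, the function $\|q_k\|$ takes its maximal value $\ell_k$, and hence $\dot q_k\perp\dot p_k$. The second identity follows. □

Let $t_{k,i}$ be the first time at which $\int_0^tv_{k+1}=i\ell_k$, if there is one. For $i\ge1$ we call the pair $\mathfrak m=(k,\gamma|_{[0,t_{k,i}]})$ a *mark* of $\gamma$. It has *level* $k$, *time* $t_{k,i}$, *site* $\gamma(t_{k,i})$, *period* $[t_{k,i-1},t_{k,i})$ and *window* $[t_{k,i},t_{k,i}+\ell_k)$. Its *weight* is
$$b(\mathfrak m)=\int_{t_{k,i-1}}^{t_{k,i}}\|\dot q_k\|\quad\text{if }k\ge1,\qquad b(\mathfrak m)=1\quad\text{if }k=0.$$
By Lemma 4.1(iii), these data depend only on $\mathfrak m$. We always have $b(\mathfrak m)\le\ell_k$. Since $\|\dot q_k\|^2\le2v_{k+1}(v_{k+1}-v_k)$, the Cauchy–Schwarz inequality gives
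$$\frac{b(\mathfrak m)^2}{\ell_k}\le2\int_{t_{k,i-1}}^{t_{k,i}}(v_{k+1}-v_k)\qquad(k\ge1).\tag{4.1}$$
We index the coordinates of $\ell^2$ by the countably many marks of all routes.

LEMMA 4.2. *There is a mapping $\Phi$ from routes to $\ell^2$ with the following properties.*

(i) *If $\gamma'$ extends $\gamma$ by length $s$, then $\|\Phi\gamma'-\Phi\gamma\|\le6s$.*

(ii) *Let $\mathfrak m$ have level $k$ and site $o$, and let $\|\pi\gamma-o\|\ge\ell_k$. Then $(\Phi\gamma)_{\mathfrak m}$ equals $b(\mathfrak m)$ if $\mathfrak m$ is a mark of $\gamma$, and equals $0$ otherwise.*

*Proof.* The level-$k$ windows of a route are disjoint, because $v_{k+1}\le1$. Let $\beta_k=b(\mathfrak m)/\ell_k$ on the window of each level-$k$ mark $\mathfrak m$, and let $\beta_k=0$ elsewhere.

Let $I\subset[0,\tau]$ be a level-$j$ window. For $k>j$, all but at most two of the level-$k$ windows meeting $I$ have their periods inside $I$. By (4.1),
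$$\int_I\sum_{k\ge j}\beta_k^2\le\ell_j+\sum_{k>j}\Big(2\ell_k+2\int_I(v_{k+1}-v_k)\Big)\le4\ell_j.\tag{4.2}$$
Put $a_j(t)=2\beta_j(t)$ if $\sum_{k\ge j}\beta_k(t)^2\le8$, and $a_j(t)=0$ otherwise. Then $\sum_ja_j(t)^2\le32$. For a level-$j$ mark $\mathfrak m$ of $\gamma$ with window $I$, define
$$(\Phi\gamma)_{\mathfrak m}=\min\Big\{b(\mathfrak m),\int_{I\cap[0,\tau]}a_j\Big\}.$$
Set all other coordinates equal to zero. Lemma 4.1(iii) and Minkowski's inequality give (i).

In (ii), if $\mathfrak m$ is a mark of $\gamma$, its entire window lies in $[0,\tau]$. By (4.2), $a_k=2\beta_k$ on at least half of this window. So the coordinate equals $b(\mathfrak m)$. □

EXAMPLE 4.1. Fix $\xi\in(0,1)$ and define $\lambda$ by $6\lambda=\xi/(1+\xi)$. Let $F$ be the multifunction whose graph is the closure of
$$\{(\pi\gamma,\lambda\Psi\Phi\gamma):\gamma\text{ is a route}\}.$$
Its values are closed and bounded. Given a route $\gamma$ and $f'\in H$, we can extend $\gamma$ successively through points of $H_0$ converging to $f'$, with total added length arbitrarily close to $\|f'-\pi\gamma\|$. By Lemma 4.2(i), the corresponding values converge to a point of $F(f')$. It follows that $F:H\to CB(H)$ is $6\lambda$-Lipschitz.

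Put
$$Bu=\{y:y\in F(u-y)\}.$$
By Lemma 2.1, $B:H\to CB(H)$ is $\xi$-Lipschitz. Take $g=I$, $Au=\{u\}$, $Cu=\{0\}$, $M=0$ and $N(x,y,z)=x-y$. Condition (H) holds with $\rho=1$. Problem (2.1) reads $f\in u-Bu$, and
$$S(f)=f+F(f).\tag{4.3}$$

We now show that, after its last substantial turn, a route runs almost straight to its endpoint. Fix
$$D=4^8,\qquad n=130D,\qquad\delta_*=4^{-12}/(2n^2).$$
For $0<\delta\le\delta_*$, let $K\ge12$ be the largest integer with $\ell_K\ge2n^2\delta$.

For a route $\gamma$, put $r(t)=\|\gamma(t)-\pi\gamma\|$. A level-$k$ mark of $\gamma$ is a *$\delta$-barrier* if its weight is at least $\delta$ and its site is at distance at least $D\ell_k$ from $\pi\gamma$. There are finitely many $\delta$-barriers. Let $t^*=t^*(\gamma)$ be the latest of their times, with $t^*=0$ if there are none.

Let $\tau_j$ be the last time at which $r\ge64D\ell_j$, with $\tau_j=0$ if there is no such time. Define
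$$\Gamma_j=\int_{\tau_j}^{\tau_{j+2}}\|\dot q_j\|,\qquad\mathcal E(\gamma,\delta)=\sum_{j:\ \ell_j\ge\delta,\ \Gamma_j\le2n\delta}\Gamma_j.\tag{4.4}$$
The numbers $\Gamma_j$ do not depend on $\delta$.

LEMMA 4.3. *There is an absolute constant $c_1$ such that, for every route $\gamma$ and $0<\delta\le\delta_*$, some seminorm $|\cdot|_\gamma$ on $H$ has the following properties.*

(i) *For every unit vector $\zeta$ and every standard Gaussian vector $Z$ of a finite-dimensional subspace, both $|\zeta|_\gamma$ and $\mathbb E|Z|_\gamma$ are at most $c_1(\delta+\mathcal E(\gamma,\delta))$.*

(ii) *For each $t\in[t^*,\tau]$ there is a level $k\le K$, with either $k=K-12$ or $8D\ell_k\le r(t)\le64D\ell_k$, such that*
$$|\langle\pi\gamma-p_k(t),\zeta\rangle|\le|\zeta|_\gamma\qquad\text{for all }\zeta\perp q_k(t).$$

*Proof. Step 1.* Suppose $t\ge t^*$ and $r(t)\ge2D\ell_k$. Since $\|p_{k+1}-\gamma\|\le\ell_k/3$, the point $p_{k+1}$ travels at least $\ell_k$ after time $t$. Thus $t$ lies in the period of a level-$k$ mark. This mark is later than $t^*$, and its site is at distance at least $(2D-2)\ell_k\ge D\ell_k$ from $\pi\gamma$. Its weight is therefore less than $\delta$. Level-zero marks have weight $1$, so $r<2D$ on $[t^*,\tau]$.

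*Step 2.* Let $1\le k\le K$, and let $I\subset[t^*,\tau]$ be a compact interval on which $2D\ell_k\le r\le64D\ell_k$. We claim that
$$\int_Iv_{k+1}\le n\ell_k,\qquad\int_I\|\dot q_k\|\le2n\delta.\tag{4.5}$$
Let $I'\subset I$ be a compact interval with $\int_{I'}v_{k+1}\le n\ell_k$. It meets at most $n+1$ periods, so Step 1 gives $\int_{I'}\|\dot q_k\|\le2n\delta\le\ell_k/n$. By Lemma 4.1(ii), for $t_0,t\in I'$,
$$\|p_k(t)-p_k(t_0)-\chi(t)q_k(t_0)\|\le\ell_k,\qquad\chi(t)=\ell_k^{-1}\int_{t_0}^tv_k.\tag{4.6}$$
Suppose $\int_{I'}v_{k+1}=n\ell_k$. Then $\int_{I'}v_k\ge(n-1)\ell_k$, and we can choose $t_0$ with $\|q_k(t_0)\|=\ell_k$. By (4.6), $p_k(I')$ has diameter at least $(n-3)\ell_k$. But the bound on $r$ limits this diameter to $(128D+3)\ell_k$, a contradiction. Hence we may take $I'=I$, and (4.5) and (4.6) hold on $I$.

*Step 3.* We claim that
$$t^*\le t_1<t_2\le\tau,\quad r(t_2)\ge4D\ell_K\quad\Longrightarrow\quad r(t_1)>r(t_2)/2.\tag{4.7}$$
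If this fails, we may assume that $\bar r=r(t_2)$ is the maximum of $r$ on $[t_1,\tau]$. By Step 1, $4D\ell_k\le\bar r<16D\ell_k$ for some $1\le k\le K$. There is an interval $I\subset[t_1,\tau]$ containing $t_2$ on which $r\ge\bar r/2$, with equality at both ends. By (4.6), on $I$ the route stays within $3\ell_k$ of a point moving monotonically along a line. Convexity of the norm gives $\bar r\le\bar r/2+6\ell_k$, which is false.

*Step 4.* For $j\le K$, put
$$I_j=[\tau_j,\tau_{j+2}]\cap[t^*,\tau],\qquad b_j(\zeta)=\int_{I_j}|\langle\dot q_j,\zeta\rangle|.$$
If $I_j$ has positive length, then $r(\tau_{j+2})=4D\ell_j$. In that case $j\ge1$ by Step 1, and (4.7) shows that (4.5) applies to $I_j$. At most two indices satisfy $\tau_j<t^*<\tau_{j+2}$. Therefore
$$\sum_{j\le K}\int_{I_j}\|\dot q_j\|\le4n\delta+\mathcal E(\gamma,\delta).\tag{4.8}$$

Put $K'=K-12$. On $[\tau_{K+1},\tau]$ we have $r\le\ell_{K'}/16$, and so $\|p_{K'+1}-\pi\gamma\|\le\ell_{K'}/2$. Almost everywhere on this interval,
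$$\frac d{dt}\|p_{K'}-\pi\gamma\|^2=\frac{2v_{K'}}{\ell_{K'}}\langle q_{K'},p_{K'+1}-\pi\gamma-q_{K'}\rangle\le-\ell_{K'}v_{K'}.$$
Hence $\int_{\tau_{K+1}}^\tau v_{K'}\le3\ell_{K'}$. Define
$$\begin{aligned}|\zeta|_\gamma={}&3(n+1)\sum_{j\le K}b_j(\zeta)+|\langle\pi\gamma-p_{K+1}(\tau_{K+1}),\zeta\rangle|\\&+|\langle\pi\gamma-p_{K'}(\tau),\zeta\rangle|+\int_{\tau_{K+1}}^\tau|\langle\dot p_{K'},\zeta\rangle|.\end{aligned}$$
Property (i) follows from (4.8), the bound $\ell_K<8n^2\delta$, and $\mathbb E|\langle w,Z\rangle|\le\|w\|$.

*Step 5.* If $t\ge\tau_{K+1}$, the last two terms of $|\zeta|_\gamma$ give (ii) with $k=K'$. Otherwise, since $\tau_0\le t^*$, there is $k\le K$ with $\tau_k\le t<\tau_{k+1}$. By (4.7), $8D\ell_k\le r(t)\le64D\ell_k$.

Let $\zeta\perp q_k(t)$. For $k\le j\le K$, let $\alpha_j$ be the maximum of $|\langle q_j,\zeta\rangle|$ on $I_j\cap[t,\tau]$. Then $\alpha_k\le b_k(\zeta)$. On $[\tau_{j+1},\tau_{j+2}]$, the identity $\dot p_{j+1}=\dot p_j+\dot q_j$ gives
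$$v_{j+1}|\langle q_{j+1},\zeta\rangle|\le\tfrac14v_{j+1}\alpha_j+\ell_{j+1}|\langle\dot q_j,\zeta\rangle|.$$
On this interval $r$ falls from $16D\ell_j$ to $4D\ell_j$, so $\int v_{j+1}\ge\ell_{j+1}$. Integrating, we find a time in it at which $|\langle q_{j+1},\zeta\rangle|\le\alpha_j/4+b_j(\zeta)$. Thus
$$\alpha_{j+1}\le\tfrac14\alpha_j+b_j(\zeta)+b_{j+1}(\zeta)\qquad(k\le j<K),$$
and $\sum\alpha_j\le3\sum b_j(\zeta)$. Finally,
$$p_{K+1}(\tau_{K+1})-p_k(t)=\sum_{j=k}^K\big(p_j(\tau_{j+1})-p_j(\max\{t,\tau_j\})+q_j(\tau_{j+1})\big).$$
By (4.5), the inner product of the $j$th summand with $\zeta$ is at most $(n+1)\alpha_j$ in absolute value. This proves (ii). □

Call $\gamma$ *$\delta$-regular* if $\mathcal E(\gamma,\delta)\le40n\delta$. The next lemma shows that a Gaussian displacement $TZ$, with $\operatorname{tr}T$ a large multiple of $\delta$, usually forces a jump of $\Phi$ between regular routes.

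LEMMA 4.4. *There is an absolute positive integer $Q$ with the following property. Let $0<\delta\le\delta_*$. Let $T$ be a positive operator on a subspace $E$ with $2\le\dim E<\infty$, whose two largest eigenvalues are equal and whose trace is $Q\delta$. Let $Z$ be standard Gaussian in $E$. To each pair $(f,\gamma)$ with $\|f-\pi\gamma\|\le\delta$ one can assign a set $X(f,\gamma)\subset E$, with the relation $z\in X(f,\gamma)$ Borel in $(f,z)$, so that the following hold.*

(i) *If $\gamma$ is $\delta$-regular, then $\mathbb P(Z\in X(f,\gamma))\ge0.95$.*

(ii) *Suppose $f'=f+Tz$, $z\in X(f,\gamma)$ and $-z\in X(f',\gamma')$. If $\gamma=\gamma_0,\gamma_1,\dots,\gamma_m=\gamma'$ are routes ending within $\delta$ of the segment $[f,f']$, then $\|\Phi\gamma_i-\Phi\gamma_{i-1}\|\ge\delta$ for some $i$.*

*Proof.* Put $X(f,\gamma)=\emptyset$ if $\gamma$ is not $\delta$-regular. Otherwise put
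$$|\zeta|_{f,\gamma}=|\zeta|_\gamma+|\langle f-\pi\gamma,\zeta\rangle|.$$
For large $Q$, Lemma 4.3(i) gives
$$|\zeta|_{f,\gamma}\le Q^{1/4}\delta\|\zeta\|,\qquad\mathbb E|Z|_{f,\gamma}\le Q^{1/4}\delta.\tag{4.9}$$

Let $o=\gamma(t^*)$. If $\gamma$ has a $\delta$-barrier, fix one, $\mathfrak m$, with time $t^*$, and write $\ell$ for the number $\ell_k$ of its level. Then $\ell\ge\delta$. Let $P_k$ be the orthogonal projection of $H$ onto $q_k(t^*)^\perp$.

Let $\mathcal K$ consist of $K-12$ and all levels $k\le K$ for which $[8D\ell_k,64D\ell_k]$ contains a point within $2Q^2\delta$ of $\|f-o\|$. If $\|f-o\|\ge4Q^2\delta$, there are at most three levels of the latter kind. Otherwise they all satisfy $\delta\le\ell_k\le Q^2\delta$. Hence $\#\mathcal K\le4+\log_2Q$.

Define $X(f,\gamma)$ by the following conditions on $z$:

(a) $\|Tz\|\le Q^2\delta$ and $|z|_{f,\gamma}\le\sqrt Q\,\delta$;

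(b) if $\mathfrak m$ exists, the segment $[f,f+Tz]$ is at distance at least $2\ell$ from $o$;

(c) for all $k\in\mathcal K$, $\ \|z-P_kz\|\le Q^{1/4}$ and $|\langle f+Tz-p_k(t^*),P_kz\rangle|>2\sqrt Q\,\delta$.

By Markov's inequality, (a) fails with probability at most $Q^{-1}+Q^{-1/4}$.

For (b), note that $\|f-o\|\ge(D-1)\ell$. Let $a=(o-f)/\|o-f\|$, and choose a unit vector $a'\perp a$ in the top eigenspace of $T$. If (b) fails, then $|\langle Tz,a'\rangle|\le(3/D)|\langle Tz,a\rangle|$. The Gaussian variable $\langle TZ,a'\rangle$ has standard deviation $\|T\|$, and $\langle TZ,a\rangle$ has standard deviation at most $\|T\|$. Comparing $|\langle TZ,a'\rangle|$ with $\sqrt{3/D}\,\|T\|$, we see that (b) fails with probability at most $2\sqrt{3/D}<0.02$.

For (c), the operator $I-P_k$ is a projection of rank at most one. Hence $\mathbb E\|Z-P_kZ\|^2\le1$, and
$$\mathbb E\langle f+TZ-p_k(t^*),P_kZ\rangle\ge\operatorname{tr}T-\|T\|\ge Q\delta/2.$$
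By Lemma 2.3, (c) fails with probability at most $(4+\log_2Q)(Q^{-1/2}+2c_0Q^{-1/4})$. This proves (i) for large $Q$.

To prove (ii), suppose that all the increments are less than $\delta$. By symmetry we may assume that $t^*=t^*(\gamma)\ge t^*(\gamma')$.

We first show that $\gamma'=\gamma$ on $[0,t^*]$. This is trivial if $\gamma$ has no $\delta$-barrier. Otherwise (b) gives $\|\pi\gamma_i-o\|\ge2\ell-\delta\ge\ell$ for every $i$. By Lemma 4.2(ii), $(\Phi\gamma_i)_{\mathfrak m}\in\{0,b(\mathfrak m)\}$. This coordinate starts at $b(\mathfrak m)\ge\delta$ and so cannot change. Thus $\mathfrak m$ is a mark of $\gamma'$, as required.

Consequently $\gamma$ and $\gamma'$ have the same $p_k(t^*)$ and $q_k(t^*)$. Apply Lemma 4.3(ii) to $\gamma'$ at time $t^*$. By (a), $\|\pi\gamma'-f\|\le2Q^2\delta$, so the resulting level $k$ belongs to $\mathcal K$. Using (a) and (4.9) for $(f',\gamma')$, we obtain
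$$|\langle f'-p_k(t^*),P_kz\rangle|\le|P_kz|_{f',\gamma'}\le|z|_{f',\gamma'}+Q^{1/4}\delta\|z-P_kz\|\le2\sqrt Q\,\delta.$$
This contradicts (c). □

## 5. Stability and instability theorems

THEOREM 5.1. *Let $H$ be separable, let* (2.1) *satisfy* (H), *and let $\Omega$ be a ball. There is a constant $c$, depending only on the inclusion and on $\Omega$, such that for every noise $G$ with $\eta(G)\le1$ the method $U$ of Algorithm 3.1 satisfies*
$$\Delta_\Omega(U,G)\le c\,\psi(\eta(G)).$$

*Proof.* In this proof $c$ may change from line to line. Fix $f\in\Omega$ and $v=\sum\sqrt{s_i/\eta}\,a_ie_i$, where $t=(\sum a_i^2)^{1/2}\in(0,\infty)$. Then $\|v\|\le t$. We can write $Y=\nu v/t+Y^\perp$, where $\nu=\sum a_iZ_i/t$ is standard normal and independent of $Y^\perp$, and $\mathbb E\|Y^\perp\|\le1$.

We couple the runs for $f$ and $f+v$, independently for each $j$. Use the same $Y_j^\perp$ in both, and couple $\nu_j,\nu_j'$ so as to maximize the probability that $\nu_j=\nu_j'+2^jt$. This equality means that $f_j=f_j'$. Let $\mathcal F_j$ be the event that it fails.

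On $\mathcal F_j$ the two variables have subprobability densities $(\phi(x)-\phi(x\mp2^jt))_+$, where $\phi$ is the standard normal density. Therefore
$$\mathbb E\big[(1+\|Y_j\|+\|Y_j'\|)\mathbf 1_{\mathcal F_j}\big]\le c\min\{1,2^jt\}.\tag{5.1}$$
If the first failure occurs at $j\ge1$, then by (3.2) the outputs differ by at most
$$4L\sum_{i\ge j-1}2^{-i}(\|Y_i\|+\|Y_i'\|).$$
If it occurs at $j=0$, they differ by at most $\operatorname{diam}S(f)+Lt$. This diameter is bounded on $\Omega$ by Lemma 3.1. Using (5.1) and independence, we get
$$W(\mu_f,\mu_{f+v})\le c\Big(t+\sum_{j\ge0}\min\{2^{-j},t\}\Big).$$
For $v=G$ we have $a_i=\sqrt{\eta s_i}\,Z_i$, so $\mathbb Et\le(\mathbb Et^2)^{1/2}=\eta$. The right side is increasing and concave in $t$, and Jensen's inequality completes the proof. □

THEOREM 5.2. *Let $H$ be separable and infinite-dimensional, let $\xi\in(0,1)$, and consider the inclusion of Example 4.1. For every ball $\Omega$ of radius $R$ there is $c=c(\xi,R)>0$ such that every method $U$ and every noise $G$ satisfy*
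$$\Delta_\Omega(U,G)\ge c\,\psi(\eta_*(G)).$$

*Proof.* Write $\Delta=\Delta_\Omega(U,G)$ and assume $\eta_*(G)>0$. Choose $h_0>0$ with
$$\sqrt{h_0}\le\min\{\delta_*,R/(100Q)\},\qquad\lambda\log_2(1/h_0)\ge120Q.$$
Put
$$h=\min\{\eta_*(G),h_0\},\qquad J=\lfloor\tfrac12\log_2(1/h)\rfloor+1,\qquad\delta_j=2^jh\quad(0\le j<J).$$
Then $\delta_j\le\sqrt h$.

*Step 1: reduction to a noise of finite rank.* Choose $d\ge2$ with $s_d>0$, and $\kappa\in(0,1]$, so that the operator
$$V=2\kappa\operatorname{diag}(s_2,s_2,s_3,\dots,s_d)$$
on $E=\operatorname{span}(e_1,\dots,e_d)$ has trace $h$. Let $Z$ be standard Gaussian in $E$. There is an independent centered Gaussian vector $G'$ such that both $\frac12VZ+G'$ and $-\frac12VZ+G'$ have the law of $G$.

Let $\bar f$ be the center of $\Omega$. Let $\varphi_0$ be the Gaussian density on $\bar f+E$ with mean $\bar f$ and covariance $R^2V/(100h)$, and put $\varphi=\varphi_0\mathbf 1_\Omega$. The function $\varphi$ is log-concave and has integral between $0.99$ and $1$. For $m\ge1$, define a measure on pairs $(f,z)$ by
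$$d\Lambda_m=\min\{\varphi(f),\varphi(f+mVz)\}\,df\,\mathbb P(Z\in dz).$$
A standard Gaussian law and its translate by $a$ have total variation distance at most $\|a\|/2$. Hence the total mass of $\Lambda_m$ is at least
$$0.98-5mh/R.\tag{5.2}$$

Apply the triangle inequality for $W$ through the point $f+\frac12Vz+G'$. In the two resulting terms, bound the minimum in $\Lambda_1$ by $\varphi(f)$ and by $\varphi(f+Vz)$, respectively. After a translation in the second term, this gives
$$\int W(\mu_f,\mu_{f+Vz})\,d\Lambda_1\le2\Delta.\tag{5.3}$$

*Step 2: passage to routes.* Enumerate the routes. For $u\in S(f)$, let $\gamma(f,u)$ be the first route $\gamma$ with
$$\|\pi\gamma-f\|\le h,\qquad\|\lambda\Psi\Phi\gamma-(u-f)\|\le h.$$
It exists by (4.3). Optimal couplings can be chosen to depend measurably on their marginals [19, Corollary 5.22]. Fix such a coupling $(u,u')$ of $\mu_f$ and $\mu_{f+Vz}$, and put
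$$\theta_j(f,z)=\mathbb P\big(\|\Phi\gamma(f,u)-\Phi\gamma(f+Vz,u')\|\ge\delta_j\big).$$
For $x\ge0$ we have $\sum_j\delta_j\mathbf 1_{\{x\ge\delta_j\}}\le2\min\{1,x\}$. By Lemma 2.4,
$$W(\mu_f,\mu_{f+Vz})\ge\frac\lambda4\sum_j\delta_j\theta_j(f,z)-2h-\|Vz\|.$$
Since $\mathbb E\|VZ\|\le h$, inequality (5.3) yields
$$\frac\lambda4\sum_j\delta_j\int\theta_j\,d\Lambda_1\le2\Delta+3h.\tag{5.4}$$

*Step 3: most scales are regular.* Exactly $J$ levels $k$ satisfy $\ell_k\ge h$. For every route, (4.4) therefore gives
$$\sum_j\frac{\mathcal E(\gamma,\delta_j)}{\delta_j}\le\sum_{k:\ \ell_k\ge h}\ \sum_{j:\ \Gamma_k\le2n\delta_j}\frac{\Gamma_k}{\delta_j}\le4nJ.$$
So a route fails to be $\delta_j$-regular for at most $J/10$ indices $j$. If
$$\iota_j=\int\varphi(f)\,\mu_f\{u:\gamma(f,u)\text{ is not }\delta_j\text{-regular}\}\,df,$$
then $\sum_j\iota_j\le J/10$.

*Step 4: counting jumps.* Fix $j$, and put $m=2^jQ$ and $T=mV$. Then $\operatorname{tr}T=Q\delta_j$, so Lemma 4.4 provides sets $X(f,\gamma)$ for $\delta=\delta_j$. Put
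$$\epsilon_j(f,z)=\mu_f\{u:z\notin X(f,\gamma(f,u))\}.$$
For given $(f,z)$, let $f_i=f+iVz$ for $0\le i\le m$. Glue the chosen couplings of consecutive laws $\mu_{f_i}$ into a random chain $u_0,\dots,u_m$. Lemma 4.4(ii), applied to the routes $\gamma(f_i,u_i)$, gives
$$1\le\sum_{i=0}^{m-1}\theta_j(f_i,z)+\epsilon_j(f,z)+\epsilon_j(f_m,-z).$$

We integrate this against $\Lambda_m$. Since $mh=Q\delta_j\le R/100$, the mass of $\Lambda_m$ is at least $0.9$ by (5.2). Log-concavity gives
$$\min\{\varphi(f),\varphi(f_m)\}\le\min\{\varphi(f_i),\varphi(f_{i+1})\}.$$
After a translation, each term of the sum therefore contributes at most $\int\theta_j\,d\Lambda_1$. By Lemma 4.4(i), each of the last two terms contributes at most $0.05+\iota_j$. As $m=Q\delta_j/h$, we obtain
$$\delta_j\int\theta_j\,d\Lambda_1\ge\frac hQ(0.8-2\iota_j).$$

Summing over $j$ and using Step 3 and (5.4), we get $2\Delta+3h\ge0.15\,\lambda Jh/Q$. The choice of $h_0$ ensures that $\lambda J\ge60Q$. Hence
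$$\Delta\ge\frac{\lambda Jh}{20Q}\ge\frac\lambda{40Q}\,h\log_2\frac1h\ge\frac{\lambda h_0}{40Q}\,\psi(\eta_*(G)).$$
This completes the proof. □

COROLLARY 5.1. *Let $H$ be separable and infinite-dimensional, and let $\Omega$ be a ball.*

(i) *For Example 4.1, and for all noises with $\eta=\eta(G)\le1$ and $s_1\le\sum_{i\ge2}s_i$,*
$$c\,\eta\log(e/\eta)\le\inf_U\Delta_\Omega(U,G)\le c'\,\eta\log(e/\eta),$$
*where $c,c'>0$ do not depend on $G$.*

(ii) *Let $G$ be any noise. Then $\inf_U\Delta_\Omega(U,\varepsilon G)\to0$ as $\varepsilon\downarrow0$ for every inclusion satisfying* (H) *if and only if $\sum s_i<\infty$.*

*Proof.* In (i) we have $\eta_*\ge\eta/2$, so $\psi(\eta_*)\ge\psi(\eta)/2$, and Theorems 5.1 and 5.2 apply. In (ii), sufficiency follows from Theorem 5.1. If $\sum s_i=\infty$, then $\eta_*(\varepsilon G)=\infty$ for every $\varepsilon>0$. Theorem 5.2 then gives a positive lower bound independent of $\varepsilon$ and $U$. □

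REMARK 5.1. For isotropic noise in $d\ge2$ dimensions with $\mathbb E\|G\|^2=\varepsilon^2$, we have $\eta=\sqrt d\,\varepsilon$. When this is at most $1$, the optimal order for Example 4.1 is $\sqrt d\,\varepsilon\log(e/(\sqrt d\,\varepsilon))$, uniformly in $d$. For Brownian motion in $L^2[0,1]$ we have $s_i=((i-\frac12)\pi)^{-1}$. Thus arbitrarily small Brownian noise leaves the sensitivity of every method for this example above a fixed positive constant.

REMARK 5.2. If $A,B,C$ are single-valued, (3.1) gives uniqueness, and the sensitivity is at most $L(\sum s_i^2)^{1/2}$. Theorem 5.2 shows that no such conclusion can be added to [12, Theorem 4.1], however small the positive Lipschitz constant of the multivalued term. The lower bound applies to the solutions produced by the algorithms of [12] under any Borel rule, deterministic or random, for choosing starting points and selections.

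REMARK 5.3. The example uses an infinite-dimensional space and general closed bounded values, as [12] permits. We claim no lower bound for finite-dimensional $H$, or for compact or convex values. When $s_1$ is much larger than $\sum_{i\ge2}s_i$, our two bounds need not agree up to a constant independent of the noise.
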